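\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\avg}[1]{\operatorname{avg}\bigl[#1\bigr]}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Streaming linear and rectified linear systems\\ with nearly half of the responses corrupted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-pass recovery of a vector in $\R^d$ from linear or ReLU measurements under Massart noise of rate $p<1/2$, using $O(d)$ memory. Let $\gamma=1-2p$. Jeong, Needell and Rebrova proved that SGD with exponentially decaying steps converges at the rate $\exp(-c\gamma^2T/(d\log^2T))$ in $T$ samples. Under their assumptions we obtain the rate $\exp(-c\gamma^2T/d)$, without knowing $T$ or a bound on the signal. We show that the factor $\gamma^2$ is a barrier for SGD and Kaczmarz iterations, whatever the loss and the step sizes. Our main result passes this barrier. For normalized Gaussian and other well-spread measurements, a randomized method converges at the rate $\exp(-cT/(d\log(d/\gamma)))$, provided $\gamma\ge de^{-d}$. The cost $\gamma^{-2}$, which no method can avoid, enters its sample complexity only additively. The proof shows that an adversary who cancels the gradient must reveal the direction of the error through the samples with small residuals.
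\end{abstract}

\section{Introduction}
A streaming regression method sees each measurement once and keeps little more than its current estimate. When each response is handed to an adversary with probability $p$, recovery requires $p<1/2$, and the known guarantees slow down as the margin
\[
\gamma:=1-2p
\]
tends to zero. Some slowdown is unavoidable, because telling a signal from its negative under random sign flips takes about $\gamma^{-2}$ samples. The existing bounds pay this price for every dimension and for every digit of accuracy. We show that it can be paid just once.

\subsection{Robust linear and ReLU regression}
The task is to recover $x\in\R^d$ from a stream of pairs $(a_k,y_k)$. An uncorrupted response is $y_k=f(\inner{x,a_k})$, where $f$ is the identity or the ReLU function $\sigma(s)=\max\{s,0\}$. Jeong, Needell and Rebrova \cite{JNR} analyzed SGD-exp, which is stochastic gradient descent on the $\ell_1$ loss with exponentially decaying steps. Given the horizon $T$ and a bound $r_0>\|x\|$, their main theorems yield, with high probability,
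\begin{equation}\label{eq:old}
\|x-x_T\|\lesssim r_0\exp\Bigl(-\frac{c\,\gamma^2\,T}{d\log^2T}\Bigr).
\end{equation}
This guarantee needs more than $d\gamma^{-2}\log(1/\varepsilon)$ samples for relative accuracy $\varepsilon$. They leave open the design of a step size schedule that does not depend on $T$.

\subsection{On corruption models}
We use the Massart model of \cite{JNR}. Corrupted positions are selected at random, and the adversary chooses the values written there. These values may depend on the signal, the current measurement vector and the entire past of the stream, so the samples need not be independent or identically distributed. This is harder than oblivious noise \cite{PF}, which is independent of the data, and easier than the model of \cite{HNRS}, in which the adversary also chooses the positions.

One strategy shows the difficulty. If the current estimate is $w$, the adversary can answer as if the signal were $2w-x$, the reflection of $x$ through $w$. Corrupted and clean gradients then cancel except for a fraction $\gamma$.

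\subsection{Contribution summary}
The following statement summarizes Theorems~\ref{thm:track} and~\ref{thm:null}.

\begin{thm}[Informal]
For linear and ReLU regression under Massart noise, there are streaming methods with $O(d)$ memory and $O(d)$ work per sample that do not know the horizon and reach relative error $\varepsilon$, with probability $0.99$, after
\begin{enumerate}
\item[(i)] $O(d\gamma^{-2}\log(1/\varepsilon))$ samples, under the assumptions of \cite{JNR};
\item[(ii)] $\displaystyle O\Bigl(d\log\frac d\gamma\,\log\frac1{\gamma\varepsilon}+\frac1{\gamma^2}\Bigr)$ samples, for well-spread measurements such as normalized Gaussian vectors, when $\gamma\ge de^{-d}$.
\end{enumerate}
\end{thm}

Part (ii) is the main result, and no choice of step sizes can produce it. For example, take $\gamma=d^{-1/2}$. Theorem~\ref{thm:lower} shows that SGD on any loss of the residual, and likewise quantile Kaczmarz, needs $\Omega(d^2\log(1/\varepsilon))$ samples. Part (ii) needs $O(d\log d\log(d/\varepsilon))$.

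The method rests on a dichotomy. To cancel the $\ell_1$ gradient at $w$, the adversary must spend almost its whole budget. It then cannot also contaminate the samples with small residuals, whose measurement vectors are nearly orthogonal to $x-w$. Kaczmarz projections along those vectors isolate the direction of $x-w$ up to sign. We keep both signs in a list of bounded size and choose from the list only rarely. The adversary can still destroy the projections by changing strategy for a short time. We handle this with a randomized product of operators that does almost as well as the best subproduct chosen in hindsight.

\subsection{Related works}
Pesme and Flammarion \cite{PF} obtained polynomial rates for $\ell_1$-SGD under oblivious outliers and Gaussian noise. Quantile Kaczmarz methods were introduced in \cite{HNRS}. Battaglia et al.\ \cite{BCCMNW} analyzed a streaming version under Massart noise; it uses $O(\log T)$ samples per update and tolerates $p$ up to about $0.07$. Chen et al.\ \cite{CLNY} obtained infinite-horizon convergence for stored systems with a small corrupted fraction. Offline ReLU regression with Massart noise is treated in \cite{DPT}. We know of no earlier guarantee with $O(d)$ memory whose convergence exponent is larger than order $\gamma^2T/d$.

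Two of our ingredients come from neighboring problems. Looking for a vector nearly orthogonal to the measurements with small responses is the null, or orthogonality-promoting, initialization of phase retrieval \cite{CFL,WGE}; a version with outliers is in \cite{DR}. Keeping a short list, and bounding its size by anti-concentration, comes from list-decodable regression \cite{KKK,RY}. Those two papers allow $p>1/2$, but they store the data and solve sum-of-squares programs.

\subsection{SGD with geometric step decay}
Restarted SGD converges linearly on sharp objectives with i.i.d.\ data \cite{XLY,DDC}. For the linear model with i.i.d.\ corruptions, the bound of \cite{DDC} is of order $d\gamma^{-2}\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta)$, where the accuracy $\varepsilon$, the failure probability $\delta$ and an initial radius are given in advance. Part (i) is a modest strengthening in this direction. It adjusts the step size according to the displacement of the iterate, a diagnostic proposed in \cite{PDF}, and it recovers from errors by backtracking, as in noisy search \cite{FRPU}.

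\subsection{Organization}
Section~\ref{sec:results} gives the models, methods and theorems. Section~\ref{sec:drift} proves a drift lemma shared by both methods, which are then analyzed in Sections~\ref{sec:track} and~\ref{sec:null}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Main results}\label{sec:results}
Norms are Euclidean. Memory and work are counted in real numbers and arithmetic operations. We set $\sgn(s)=1$ for $s>0$ and $\sgn(s)=-1$ for $s\le0$. The random numbers drawn by an algorithm are called its \emph{coins}.

\subsection{Model 1: Streaming linear system}
Here $f(s)=s$, and we use the noise and measurement models of \cite{JNR}.

\begin{assumption}[Massart noise]\label{as:noise}
Let $\F_k$ be generated by $(a_j,\xi_j,y_j)_{j<k}$ and the coins drawn before sample $k$ is read. The vectors $a_k$ are copies of a random vector $a$, and the $\xi_k\in\{0,1\}$ have a common mean of at most $p$. For each $k$, the three objects $a_k$, $\xi_k$, $\F_k$ are independent. If $\xi_k=0$, the sample is \emph{clean} and $y_k=f(\inner{x,a_k})$. Otherwise $y_k$ is arbitrary. The coins, if there are any, are independent of the stream.
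\end{assumption}

\begin{assumption}[Measurements]\label{as:meas}
We have $\|a\|=1$, $\E aa^\top=I/d$, and $\E|\inner{u,a}|\ge\widetilde C\|u\|/\sqrt d$ for all $u\in\R^d$, where $\widetilde C>0$.
\end{assumption}

\subsection{Model 2: Streaming ReLU regression}
Here $f=\sigma$, and our first theorem also uses the following condition from \cite{JNR}.

\begin{assumption}\label{as:sym}
For all $u,w\in\R^d$, $\ \E\bigl[|\inner{u,a}|\ind{\inner{w,a}\ge0}\bigr]=\E\bigl[|\inner{u,a}|\ind{\inner{w,a}\le0}\bigr]$.
\end{assumption}

In both models, our second theorem replaces Assumptions~\ref{as:meas} and~\ref{as:sym} by the next one.

\begin{assumption}[Well-spread measurements]\label{as:spread}
We have $d\ge4$ and $\|a\|\le1$. There is $K\ge1$ such that $g=\sqrt d\,a$ satisfies the following for all orthonormal $e_1,e_2,e_3$:
\begin{enumerate}
\item[(a)] $\E\exp(\inner{e_1,g}^2/K^2)\le2$;
\item[(b)] $\PP(|\inner{e_1,g}|\le s)\le Ks$ for all $s>0$;
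\item[(c)] $(\inner{e_i,g})_{i\le3}$ has density at least $1/K$ on the cube $[-1/K,1/K]^3$.
\end{enumerate}
\end{assumption}

Normalized Gaussian vectors, which are uniform on the sphere, satisfy this with an absolute constant $K$. Part (a) is \cite[Theorem 3.4.6]{V}. Parts (b) and (c) follow because a $j$-dimensional marginal of $g$ has density proportional to $(1-\|s\|^2/d)^{(d-j-2)/2}$.

\subsection{The methods and main theorems}
Both methods work in rounds of $n$ samples and share an outer loop with a parameter $\lambda\ge2$. The state is a center $w$ and a radius $r$. Initially $w=0$ and $r=r_0$, where $r_0>0$ is arbitrary. A round computes a proposal $\widetilde w$ and then sets
\begin{equation}\label{eq:outer}
(w,r)\leftarrow
\begin{cases}
(\widetilde w,\ r/\lambda)&\text{if }\|\widetilde w-w\|\le2\lambda r\quad\text{(accept)},\\
(w,\ \lambda r)&\text{otherwise}\quad\text{(reject)}.
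\end{cases}
\end{equation}
The estimate $\widehat x_T$ is the center held after $T$ samples. We write
\[
V_0=\max\{r_0,\ \|x\|^2/r_0\}.
\]

The first method, \emph{SGD-track}, uses $\lambda=2$ and
\[
\mu=\frac{\widetilde C\gamma}{2},\qquad n=\Bigl\lceil\frac{80(d+2^{12})}{\mu^2}\Bigr\rceil,\qquad \eta=\frac{10\sqrt d\,r}{\mu n}.
\]
Number the samples of the round from $0$. The proposal is $x_n$, where $x_0=w$ and
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k+\eta\,\omega_k\sgn(y_k-\inner{x_k,a_k})\,a_k.
\end{equation}
Here $\omega_k=1$ in Model 1 and $\omega_k=\ind{\inner{x_k,a_k}\ge0}$ in Model 2.

\begin{thm}\label{thm:track}
Let $p<1/2$. Suppose Assumptions~\ref{as:noise} and~\ref{as:meas} hold, together with Assumption~\ref{as:sym} in Model 2. There are absolute constants $c,C>0$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$, SGD-track satisfies
\[
\|x-\widehat x_T\|\le V_0\exp\Bigl(-\frac{c\,\widetilde C^2\gamma^2\,T}{d}\Bigr)
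\qquad\text{for all }T\ge\frac{Cd}{\widetilde C^2\gamma^2}\log\frac2\delta .
\]
\end{thm}

The second method, \emph{SGD-null}, builds its proposal from gradient steps and searches along approximate null vectors. It is defined in Section~\ref{sec:null}, and its parameters depend only on $d$, $K$ and $p$.

\begin{thm}\label{thm:null}
Let $p<1/2$, and suppose Assumptions~\ref{as:noise} and~\ref{as:spread} hold in Model 1 or Model 2. Put
\[
\kappa=\Bigl(d+\log\frac d\gamma\Bigr)\log\frac d\gamma .
\]
There are $c,C>0$, depending only on $K$, with the following properties. SGD-null stores at most $Cd$ numbers and uses at most $Cd$ operations per sample. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|x-\widehat x_T\|\le V_0\exp\Bigl(-\frac{cT}{\kappa}\Bigr)
\qquad\text{for all }T\ge C\Bigl(\frac1{\gamma^2}+\kappa\log\frac2\gamma\Bigr)\log\frac2\delta .
\]
\end{thm}

Note that $\kappa\le2d\log(d/\gamma)$ when $\gamma\ge de^{-d}$. To state the barrier that this rate passes, call an iteration a \emph{residual method} if
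\[
x_{k+1}=x_k+h_k\bigl(y_k-\inner{x_k,a_k}\bigr)\,a_k,
\]
where the function $h_k:\R\to\R$ is chosen measurably from the past of the stream. This class contains SGD-exp, SGD on any other loss of the residual with any step sizes chosen from the past, and the streaming quantile Kaczmarz method of \cite{BCCMNW}.

\begin{thm}\label{thm:lower}
Consider Model 1 with $a$ uniform on the sphere, $d\ge4$ and $p<1/2$.
\begin{enumerate}
\item[(i)] For every residual method and every $x\ne x_0$, there is Massart noise such that for all $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|x-x_T\|\ge\delta\,\|x-x_0\|\exp\bigl(-T(2\gamma^2/d+Ce^{-d/40})\bigr),
\]
where $C$ is an absolute constant.
\item[(ii)] Let $\gamma\le1/2$. Suppose that an algorithm, with any amount of memory, has error less than $1$ with probability $1-\delta$ after $T$ samples, for every unit vector $x$ and all Massart noise. Then $T\ge\frac1{4\gamma^2}\log\frac1{4\delta}$.
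\end{enumerate}
\end{thm}

\begin{rem}[Comparison with SGD-exp]
Theorem~\ref{thm:track} removes $\log^2T$ from \eqref{eq:old} and holds at all large times simultaneously. A poor guess $r_0$ affects only $V_0$. In the range of Theorem~\ref{thm:null} we have $\log(d/\gamma)\lesssim\log T$. Its error is therefore at most $V_0\exp(-c'T/((d+\log T)\log T))$, a bound in which $p$ does not appear.
\end{rem}

\begin{rem}[On Assumption~\ref{as:spread}]
Theorem~\ref{thm:null} is false under Assumptions~\ref{as:meas} and~\ref{as:sym} alone. Let $a$ be uniform on $\{\pm d^{-1/2}\}^d$, let $x$ be one of the $d$ coordinate vectors, and let corruptions flip signs. Any two of these models are at Kullback--Leibler divergence $O(\gamma^2)$ per sample, so Fano's inequality requires $\Omega(\gamma^{-2}\log d)$ samples. For $\gamma=1/d$ and large $d$, this exceeds the bound of the theorem.
\end{rem}

\begin{rem}[On the coins and the constants]
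SGD-null draws coins inside subroutines called probes. The proof only needs the coins of a probe to stay hidden until that probe ends, so the adversary may see every estimate $\widehat x_T$. The constants in Theorem~\ref{thm:null} are very large, and we make no claim about practical performance.
\end{rem}

\section{Drift analysis of the outer loop}\label{sec:drift}
Call a round started from $(w,r)$ \emph{good} if it either accepts a proposal with $\|x-\widetilde w\|\le r/\lambda$, or rejects while $\|x-w\|\ge\lambda r$.

\begin{lem}\label{lem:outer}
Suppose that each round, given the past, is good with probability at least $31/32$. Then, with probability at least $1-\delta$,
\[
\|x-\widehat x_T\|\le V_0\,\lambda^{-T/(4n)}\qquad\text{for all }T\ge n\lceil100\log(101/\delta)\rceil .
\]
\end{lem}

\begin{proof}
Let $V=\max\{r,\|x-w\|\}^2/r$. Then $V\ge\max\{r,\|x-w\|\}$, and initially $V=V_0$. After a good acceptance the new value is $r/\lambda\le V/\lambda$. After a good rejection it is $\|x-w\|^2/(\lambda r)=V/\lambda$. Any rejection multiplies $V$ by at most $\lambda$, and any acceptance by at most $\lambda(1+2\lambda)^2\le\lambda^7$.

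Let $Z_m$ count the rounds that are not good among the first $m$. After $m$ rounds, $V\le V_0\lambda^{-m+8Z_m}$. Since $\E2^{Z_m}\le(33/32)^m$,
\[
\PP(Z_m>m/16)\le\exp\bigl(m/32-(m\log2)/16\bigr)\le e^{-m/100}.
\]
The sum over $m\ge100\log(101/\delta)$ is at most $\delta$. Outside these events, $V\le V_0\lambda^{-m/2}$ for all such $m$. Take $m=\lfloor T/n\rfloor\ge T/(2n)$.
\end{proof}

\section{SGD-track convergence analysis}\label{sec:track}
\subsection{Initial reductions}
For a clean sample and any $w$,
\begin{equation}\label{eq:clean}
\sigma\bigl(y_k-\inner{w,a_k}\bigr)=\sigma\bigl(\inner{x-w,a_k}\bigr).
\end{equation}
This always holds in Model 1. In Model 2 it holds when $\inner{w,a_k}\ge0$, because the residual equals $\max\{\inner{x-w,a_k},-\inner{w,a_k}\}$.

In \eqref{eq:sgd}, put $D_k=\|x-x_k\|$ and write $x-x_k=D_ku_k$ with $u_k$ a unit vector. Let
\[
Y_k=\omega_k\sgn(y_k-\inner{x_k,a_k})\inner{u_k,a_k}.
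\]
By \eqref{eq:clean}, $Y_k\ge(1-2\xi_k)\omega_k|\inner{u_k,a_k}|$. In Model 2, Assumption~\ref{as:sym} shows that the factor $\omega_k$ keeps at least half of the mean of $|\inner{u_k,a_k}|$. Hence, in both models,
\begin{equation}\label{eq:moments}
\E[Y_k\mid\F_k]\ge\mu/\sqrt d,\qquad\E[Y_k^2\mid\F_k]\le1/d .
\end{equation}

\subsection{SGD drift estimate}
\begin{lem}\label{lem:epoch}
Given the past, with probability at least $31/32$, $\ D_n\le\max\{D_0-5r,0\}+r/2$.
\end{lem}

\begin{proof}
Let $U_k=\eta\sum_{j<k}(\E[Y_j\mid\F_j]-Y_j)$. By \eqref{eq:moments} and Kolmogorov's maximal inequality for martingales,
\[
\PP\Bigl(\max_{k\le n}|U_k|>r/8\Bigr)\le\frac{64n\eta^2}{dr^2}=\frac{6400}{\mu^2n}\le\frac1{32}.
\]
Work on the complementary event. We have $D_{k+1}^2\le D_k^2-2\eta D_kY_k+\eta^2$ and $\eta\le\mu r/(8\sqrt d)\le r/8$. So whenever $D_k\ge r/8$,
\[
D_{k+1}\le D_k-\eta Y_k+\frac{\eta^2}{2D_k}\le D_k-\frac{\eta\mu}{2\sqrt d}+U_{k+1}-U_k .
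\]
If $D_k\ge r/8$ for all $k<n$, summing gives $D_n\le D_0-5r+r/8$. Otherwise let $j<n$ be the last index with $D_j<r/8$. Then $D_{j+1}\le r/4$, and $D_n\le D_{j+1}+U_n-U_{j+1}\le r/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}
Suppose the conclusion of Lemma~\ref{lem:epoch} holds. If the round accepts, then $D_0\le D_n+4r$. This forces $D_0\le5r$, and hence $D_n\le r/2$. If it rejects, then $D_0+D_n>4r$, which forces $D_0\ge2r$. The round is good in both cases, and Lemma~\ref{lem:outer} gives the theorem.\qed

\section{SGD-null convergence analysis}\label{sec:null}
We build the proposal in three layers. A \emph{probe} finds a useful direction at one center. A \emph{halving step} uses probes to halve the error of a short list. A round performs many halving steps and then selects one point.

\subsection{Initial reductions}
Replacing $y_k$ by $\sigma(y_k)$ turns Model 1 into Model 2, so we treat only Model 2. In this section $c,C$ depend only on $K$. Each procedure reads a fixed number of fresh samples. Procedures run in parallel read the same samples and use separate coins. Probabilities are conditional on the past at the time a procedure is called. Thus its input is fixed, and the pairs $(a_k,\xi_k)$ it reads are i.i.d.

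Write $g_k=\sqrt d\,a_k$. By Assumption~\ref{as:spread}(a), $\E\inner{u,g}^2\le K^2$ and $\E\inner{u,g}^6\le6K^6$ for unit vectors $u$. Fix the constants
\[
B=\lceil2K^4\rceil,\quad
\beta=\frac1{9KB^2},\quad
\theta=2^{-12},\quad
A=\frac{5000K^5}{(\beta\theta)^2},\quad
\tau=\Bigl(\frac{\beta^2}{2000AK^6}\Bigr)^2,\quad
\alpha=\frac{\beta\tau^2}{4K}.
\]
For a confidence parameter $L\ge\log d$, set
\[
n_0=\lceil Ad/\tau\rceil,\qquad q=\lceil L/d\rceil,\qquad J=\lceil C_0L\rceil,\qquad N=Jqn_0\le CL(d+L).
\]
Here $C_0\ge3$ is a large constant depending only on $K$, chosen in Lemma~\ref{lem:dichotomy}. Normalizing the zero vector is understood to give zero.

\paragraph{The probe.}
The input is a center $w$ and a radius $r>0$, both held fixed. The probe reads $N$ samples, divided into $J$ consecutive \emph{windows}, each made of $q$ consecutive \emph{runs} of $n_0$ samples. For sample $k$ let
\begin{gather*}
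\rho_k=\sqrt d\,(y_k-\inner{w,a_k}),\qquad\omega_k=\ind{\inner{w,a_k}\ge0},\\
b_k=\omega_k\ind{0<\rho_k\le\tau r},\qquad s_k=(\omega_k-b_k)\sgn(\rho_k).
\end{gather*}
Thus $b_k$ marks the small positive residuals. The other samples form the descent direction
\[
S=\frac1N\sum_ks_kg_k .
\]
Let $\Phi_k=I$ at the first sample of each run, and $\Phi_{k+1}=(I-b_ka_ka_k^\top)\Phi_k$ within a run. Let $M_j$ be the average of $\Phi_k$ over the samples of window $j$. Draw $v_0$ uniformly from the unit sphere and $\zeta_1,\dots,\zeta_J$ uniformly from $[-1,1]$, all independently, and compute
\begin{equation}\label{eq:power}
v_j=M_jv_{j-1}+\theta\zeta_jv_{j-1},\qquad j=1,\dots,J .
\end{equation}
Window $j$ \emph{detects} if $\|M_jv_{j-1}\|>\theta\|v_{j-1}\|$. The probe returns $\widehat S=S/\|S\|$ and $\widehat v=M_jv_{j-1}/\|M_jv_{j-1}\|$, where $j$ is the first window that detects. If none does, $\widehat v=0$.

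No matrix is stored. The vector $\Phi_kv_{j-1}$ and its running sum are updated in $O(d)$ operations per sample.

\begin{lem}[Probe]\label{lem:probe}
Let $p\le1/2$ and $\|x-w\|\le r$. With probability at least $1-Ce^{-L}$, at least one of the following holds:
\[
\text{\rm(P1) }\dist(x,\R w)\le\beta r;\qquad
\text{\rm(P2) }\dist(x,w+\R\widehat v)\le\beta r;\qquad
\text{\rm(P3) }\inner{\widehat S,x-w}\ge\alpha r .
\]
\end{lem}

The next two subsections prove this lemma. In them we assume its hypotheses and that (P1) fails. Put
\[
z=x-w,\qquad u=z/\|z\|,\qquad P=I-uu^\top,\qquad t_k=\inner{u,g_k}.
\]
Since $\dist(z,\R w)>\beta r$, we have $\beta r<\|z\|\le r$ and $\|Pw\|\ge\beta\|w\|$. By \eqref{eq:clean}, every clean sample satisfies
\begin{equation}\label{eq:cleanprobe}
s_kt_k=(\omega_k-b_k)|t_k|,\qquad
\omega_k\ind{0<t_k\le\tau}\le b_k\le\ind{|t_k|\le\tau/\beta}.
\end{equation}

\subsection{Gradient and projection estimates}
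Call window $j$ \emph{quiet} if
\[
E_j:=\frac1{qd}\sum_{k\in\text{window }j}b_kt_k^2\le\frac1{16}.
\]
This notion is used only in the analysis. Our first estimate is the dichotomy from the introduction.

\begin{lem}\label{lem:dichotomy}
With probability at least $1-Ce^{-L}$, either (P3) holds or at least $3J/4$ windows are quiet.
\end{lem}

\begin{proof}
Write $\operatorname{avg}$ for the average over the $N$ samples. The variables
\[
(1-2\xi_k)\omega_k|t_k|,\qquad\ind{|t_k|\le\tau/\beta},\qquad t_k^2\ind{|t_k|>\tau^{-1/2}}
\]
do not involve the responses. Each sequence is i.i.d.\ with sub-exponential norm at most $C$. Their means are, respectively, at least $0$, at most $K\tau/\beta$, and at most $\tau^2\E t_k^6\le6K^6\tau^2$. By Bernstein's inequality \cite[Corollary 2.8.3]{V}, all three averages lie within $\tau^2$ of their means, except with probability $6e^{-cN}$. Here $c$ does not depend on $C_0$. Since $N\ge C_0L$, we may choose $C_0$ so that $cN\ge L$.

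For a unit vector $e$, Assumption~\ref{as:spread}(a) gives $\PP(\avg{\inner{e,g_k}^2}>4K^2)\le(2\exp(-4))^N$. Take a union bound over a $1/2$-net of the sphere with at most $5^d\le5^N$ points. Except with probability $\exp(-N)$, Cauchy--Schwarz gives $\inner{S,e}\le2K$ on the net, and so $\|S\|\le4K$. Assume that all these bounds hold.

If $\inner{S,u}>\tau^2$, then $\inner{\widehat S,z}\ge\tau^2\beta r/(4K)=\alpha r$, which is (P3). Suppose instead that $\inner{S,u}\le\tau^2$. A corrupted sample has $s_kt_k\ge-(\omega_k-b_k)|t_k|$. Together with \eqref{eq:cleanprobe}, this gives for every sample
\begin{align*}
s_kt_k&\ge(1-2\xi_k)(\omega_k-b_k)|t_k|\\
&=b_k|t_k|+(1-2\xi_k)\omega_k|t_k|-2(1-\xi_k)b_k|t_k|\\
&\ge b_k|t_k|+(1-2\xi_k)\omega_k|t_k|-\frac{2\tau}\beta\ind{|t_k|\le\tau/\beta}.
\end{align*}
Averaging yields
\[
\avg{b_k|t_k|}\le2\tau^2+\frac{2\tau}{\beta}\Bigl(\frac{K\tau}\beta+\tau^2\Bigr)\le\frac{6K\tau^2}{\beta^2}.
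\]
Splitting according to whether $|t_k|\le\tau^{-1/2}$, we obtain
\[
\avg{b_kt_k^2}\le6K\beta^{-2}\tau^{3/2}+7K^6\tau^2\le13K^6\beta^{-2}\tau^{3/2}.
\]
Since $n_0\le2Ad/\tau$,
\[
\frac1J\sum_jE_j=\frac{n_0}d\avg{b_kt_k^2}\le26AK^6\beta^{-2}\tau^{1/2}\le\frac1{64}.
\]
Hence at most $J/4$ windows have $E_j>1/16$.
\end{proof}

A quiet window nearly preserves the component along $u$.

\begin{lem}\label{lem:preserve}
For every $j$, $\ \|M_j^\top u-u\|^2\le E_j$.
\end{lem}

\begin{proof}
For any $v$, expanding the square and using $\|a_k\|\le1$ gives
\begin{align*}
\|(I-b_ka_ka_k^\top)v-u\|^2
&\le\|v-u\|^2+b_k\bigl(2\inner{u,a_k}\inner{v,a_k}-\inner{v,a_k}^2\bigr)\\
&\le\|v-u\|^2+b_kt_k^2/d .
\end{align*}
The matrix $\Phi_k^\top$ is a product of such factors from one run. Starting from $v=u$, we find that $\|\Phi_k^\top u-u\|^2$ is at most the sum of $b_it_i^2/d$ over that run. Average over $k$ and use convexity.
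\end{proof}

Every window, quiet or not, suppresses the components orthogonal to $u$. The clean samples alone ensure this.

\begin{lem}\label{lem:contract}
Let $v$ be determined by the samples and coins preceding window $j$. With probability at least $1-e^{-2L}$, $\ \|PM_jv\|\le\beta\theta\|v\|$.
\end{lem}

\begin{proof}
We may assume $\|v\|=1$. For $k$ in the window let $\phi_k=\Phi_kv$, which is $\F_k$-measurable. The update at sample $k$ lowers the squared norm by at least $b_k\inner{\phi_k,a_k}^2$. Thus $\|\phi_k\|\le1$, and summing over the $q$ runs gives
\begin{equation}\label{eq:energy}
\sum_kb_k\inner{\phi_k,g_k}^2\le dq .
\end{equation}
Consider the event
\[
\mathcal E_k=\bigl\{\xi_k=0,\ \ \omega_k=1,\ \ 0<t_k\le\tau,\ \ |\inner{\phi_k,g_k}|\ge\|P\phi_k\|/(12K)\bigr\}.
\]
We claim that $\PP(\mathcal E_k\mid\F_k)\ge\tau/(16K^3)$. Choose orthonormal $u,e_2,e_3$ with $Pw=\|Pw\|e_2$ and $P\phi_k\in\operatorname{span}(e_2,e_3)$. Restrict the corresponding coordinates of $g_k$ to the box $(0,\tau]\times[\frac1{2K},\frac1K]^2$. On this box $\inner{w,g_k}\ge\|w\|(\beta/(2K)-\tau)\ge0$.

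If $P\phi_k=0$, the last condition of $\mathcal E_k$ is automatic. Otherwise $|\inner{\phi_k,e_i}|\ge\|P\phi_k\|/\sqrt2$ for $i=2$ or $i=3$. With the other two coordinates fixed, that condition excludes an interval of length at most $2\sqrt2/(12K)<1/(4K)$ in coordinate $i$. A volume of at least $\tau/(8K^2)$ remains. Assumption~\ref{as:spread}(c) and $\PP(\xi_k=0)\ge1/2$ prove the claim.

Let $X_k=\|P\phi_k\|^2\mathbf 1_{\mathcal E_k}\in[0,1]$ and $m_k=\E[X_k\mid\F_k]$. By \eqref{eq:cleanprobe}, $b_k=1$ on $\mathcal E_k$, so \eqref{eq:energy} gives $\sum X_k\le144K^2dq$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\E\exp\sum(m_k/2-X_k)\le1$. Therefore, with probability at least $1-e^{-2L}$,
\[
\frac\tau{16K^3}\sum_k\|P\phi_k\|^2\le\sum_km_k\le2\sum_kX_k+4L\le292K^2dq .
\]
By convexity, $\|PM_jv\|^2\le\frac1{qn_0}\sum_k\|P\phi_k\|^2\le4672K^5/A\le(\beta\theta)^2$.
\end{proof}

\subsection{Proof of the probe lemma}
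A single window that is not quiet may erase the component along $u$, and the algorithm does not know which windows are quiet. The coins in \eqref{eq:power} deal with this. They make $\inner{u,v_J}$ a polynomial with one coefficient for each subset of the windows, and such a polynomial is rarely much smaller than its largest coefficient. The next lemma is a negative-moment version of Mahler's coefficient inequality \cite{M}.

\begin{lem}\label{lem:mahler}
Let $F$ be a real polynomial of degree at most one in each of $J$ variables, and let $c_*$ be any of its coefficients. If $\zeta$ is uniform on $[-1,1]^J$, then $\PP(|F(\zeta)|<36^{-J}|c_*|)\le2^{-J}$.
\end{lem}

\begin{proof}
For real $F_0,F_1$ we have $\E|F_0+F_1\zeta_J|^{-1/2}\le2|F_1|^{-1/2}$, since the integral is largest when $F_0=0$. If $|F_1|\le|F_0|/2$, the expectation is also at most $\sqrt2\,|F_0|^{-1/2}$. So it is always at most $3\max\{|F_0|,|F_1|\}^{-1/2}$.

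Now write $F=F_0+F_1\zeta_J$, with $F_0,F_1$ polynomials in the other variables. One of them has $c_*$ as a coefficient. Induction gives $\E|F(\zeta)|^{-1/2}\le3^J|c_*|^{-1/2}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $Q$ be the set of quiet windows. Let $M_Q$ be the product of the $M_j$ with $j\in Q$, with later windows on the left. Put $u_0=u$, and let $u_j=M_ju_{j-1}$ if $j\in Q$ and $u_j=u_{j-1}$ otherwise. Both $u_{j-1}$ and $v_{j-1}$ are determined before window $j$. By Lemma~\ref{lem:contract}, except with probability $2Je^{-2L}\le Ce^{-L}$,
\begin{equation}\label{eq:both}
\|PM_ju_{j-1}\|\le\beta\theta\|u_{j-1}\|\quad\text{and}\quad\|PM_jv_{j-1}\|\le\beta\theta\|v_{j-1}\|\qquad\text{for all }j .
\end{equation}

Next, condition on the samples of the probe. This fixes $Q$ and all the $M_j$, and leaves the law of $(v_0,\zeta)$ unchanged. A one-dimensional marginal of $v_0$ has density at most $\sqrt d/2$. So $|\inner{u,M_Qv_0}|\ge2^{-J}\|M_Q^\top u\|$, except with probability $\sqrt d\,2^{-J}$. By \eqref{eq:power}, $\inner{u,v_J}$ has degree at most one in each $\zeta_j$, and the coefficient of $\prod_{j\notin Q}\zeta_j$ is $\theta^{J-|Q|}\inner{u,M_Qv_0}$. By Lemma~\ref{lem:mahler}, except with probability $(\sqrt d+1)2^{-J}\le2e^{-L}$,
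\begin{equation}\label{eq:lowerv}
\|v_J\|\ge72^{-J}\,\theta^{J-|Q|}\,\|M_Q^\top u\| .
\end{equation}

By a union bound, \eqref{eq:both}, \eqref{eq:lowerv} and the conclusion of Lemma~\ref{lem:dichotomy} hold together with probability at least $1-Ce^{-L}$. Assume that they do and that (P3) fails, so that $|Q|\ge3J/4$. It remains to prove (P2).

We show by induction that $\|u_j\|\le2\inner{u,u_j}$ and $\inner{u,u_j}\ge2^{-j}$. Only $j\in Q$ needs an argument. For such $j$, Lemma~\ref{lem:preserve} gives
\[
\inner{u,u_j}=\inner{M_j^\top u,u_{j-1}}\ge\inner{u,u_{j-1}}-\tfrac14\|u_{j-1}\|\ge\tfrac12\inner{u,u_{j-1}} .
\]
Then \eqref{eq:both} gives $\|Pu_j\|\le\theta\|u_{j-1}\|\le4\theta\inner{u,u_j}$, which completes the induction.

It follows that $\|M_Q^\top u\|\ge\inner{u,M_Qu}=\inner{u,u_J}\ge2^{-J}$. As $\theta^{1/4}=1/8$, \eqref{eq:lowerv} yields $\|v_J\|\ge1152^{-J}$. If no window detected, \eqref{eq:power} would give $\|v_J\|\le(2\theta)^J=2048^{-J}$. Hence some window detects, and \eqref{eq:both} shows that the unit vector $\widehat v$ has $\|P\widehat v\|\le\beta$. Therefore $\dist(x,w+\R\widehat v)=\|z\|\,\|P\widehat v\|\le\beta r$.
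\end{proof}

\subsection{Halving the error of a list}
A \emph{halving step} takes a radius $r>0$ and a list of at most $B$ points. It has two stages.

\emph{Expand.} Let $m=\lfloor\alpha^{-2}\rfloor+1$. In parallel for each point $w_0$ of the list, do the following for $i=0,\dots,m-1$. Probe at $(w_i,r)$ to get $\widehat S_i$ and $\widehat v_i$. Add to a common pool the points
\[
w_i+j\beta r\,e,\qquad e\in\{w_i/\|w_i\|,\ \widehat v_i\},\quad j\in\mathbb Z,\quad|j|\le1/\beta .
\]
Then take the gradient step $w_{i+1}=w_i+\alpha r\widehat S_i$. The pool has at most $C$ points.

\emph{Prune.} Read $\lceil C_1L\rceil$ samples, where $C_1$ is a large constant depending only on $K$. Keep a pool point $w$ if the event
\[
\mathcal A_k(w)=\bigl\{\inner{w,a_k}\ge0,\ \ \sqrt d\,|y_k-\inner{w,a_k}|\le2\beta r\bigr\}
\]
occurs for at least a fraction $K^{-4}$ of them. Among the kept points, choose greedily a maximal set with pairwise distances greater than $r/4$. Return this set, truncated to $B$ points if necessary.

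\begin{lem}\label{lem:halve}
Let $p\le1/2$, and suppose that the input list has a point within $r$ of $x$. With probability at least $1-Ce^{-L}$, the output list has a point within $r/2$ of $x$. The step reads at most $CL(d+L)$ samples.
\end{lem}

\begin{proof}
Follow the path from a point $w_0$ with $\|x-w_0\|\le r$. Except with probability $Cme^{-L}$, the conclusion of Lemma~\ref{lem:probe} holds at each $w_i$ that is within $r$ of $x$. When (P3) holds at $w_i$,
\[
\|x-w_{i+1}\|^2\le\|x-w_i\|^2-\alpha^2r^2 .
\]
This cannot happen for all $i<m$. At the first $i$ where (P3) fails, we have $\|x-w_i\|\le r$, so (P1) or (P2) holds. Thus one of the two lines through $w_i$ passes within $\beta r$ of $x$. Its closest point to $x$ is within $r$ of $w_i$, and hence within $\beta r$ of a pool point. So the pool contains some $w_*$ with $\|x-w_*\|\le2\beta r$.

Choose orthonormal $e_1,e_2,e_3$ whose span contains $w_*$, with $x-w_*\in\R e_1$. The event $\mathcal A_k(w_*)$ occurs whenever $\xi_k=0$, $\inner{w_*,g_k}\ge0$ and $|\inner{e_1,g_k}|\le1$. The last two conditions hold on at least half of the cube in Assumption~\ref{as:spread}(c). So the three conditions define i.i.d.\ events of probability at least $2K^{-4}$. By Hoeffding's inequality, $w_*$ is kept except with probability $e^{-L}$.

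If $\|w-w'\|>r/4$, then $\mathcal A_k(w)\cap\mathcal A_k(w')$ implies $|\inner{w-w',g_k}|\le4\beta r$, whatever the response is. By Assumption~\ref{as:spread}(b), the latter event has probability at most $16K\beta$. By Hoeffding's inequality, except with probability $Ce^{-L}$, its frequency is at most $17K\beta$ for all such pairs in the pool. If $B$ kept points were pairwise more than $r/4$ apart, Bonferroni's inequality for the frequencies would give
\[
1\ge BK^{-4}-\binom B2\,17K\beta\ge2-\frac{17}{18},
\]
which is false. So no truncation occurs. By maximality, the output has a point within $r/4$ of $w_*$, and $r/4+2\beta r\le r/2$.
\end{proof}

\begin{rem}[List recovery at $p=1/2$]
The halving step does not use $p$, and Lemma~\ref{lem:halve} includes $p=1/2$, where $x$ is not identifiable. If $\|x\|\le r$, then $H$ steps from the list $\{0\}$, with $L=\log(CdH/\delta)$, produce at most $B$ points. With probability $1-\delta$, one of them is within $2^{-H}r$ of $x$.
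\end{rem}

\subsection{Proof of Theorem~\ref{thm:null}}
We still need a starting radius and a way to choose from the list. Both come from the following fact about $\Delta_k(w)=|\sigma(\inner{x,g_k})-\sigma(\inner{w,g_k})|$.

\begin{lem}\label{lem:delta}
For fixed $w$, with probability at least $K^{-4}$, $\ \|x-w\|\le4K\Delta_k(w)\le4\|x-w\|$.
\end{lem}

\begin{proof}
The claim is symmetric in $x$ and $w$, so assume $\|x\|\ge\|w\|$ and $z=x-w\ne0$. With $e_1=z/\|z\|$ we have $\inner{x,e_1}\ge\|z\|/2$. Choose a unit vector $e_2\perp e_1$ with $x\in\operatorname{span}(e_1,e_2)$ and $\inner{x,e_2}\ge0$. By Assumption~\ref{as:spread}(c), with probability at least $K^{-4}$ we have $\inner{e_1,g_k}\in[\frac1{2K},\frac1K]$ and $\inner{e_2,g_k}\ge0$. On this event $\inner{x,g_k}\ge\inner{z,g_k}/2>0$, and so
\[
\Delta_k(w)=\min\{\inner{x,g_k},\inner{z,g_k}\}\in\bigl[\|z\|/(4K),\ \|z\|/K\bigr].\qedhere
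\]
\end{proof}

\paragraph{The proposal of SGD-null.}
Set
\[
H=\Bigl\lceil2\log_2\frac{256K^6}\gamma+\frac1{\gamma^2\kappa}\Bigr\rceil,\qquad\lambda=2^{H/4},\qquad L=C_2\log\frac d\gamma .
\]
Since $H\le C\gamma^{-2}$, we can choose $C_2\ge1$, depending only on $K$, so that the failure probability in Lemma~\ref{lem:halve} is at most $1/(100H)$. From the center $w$, a round proceeds as follows.
\begin{enumerate}
\item Read $\lceil10K^4\rceil$ samples and record the radii $r_i=4K\sqrt d\,|y_i-\sigma(\inner{w,a_i})|$.
\item In parallel for each $r_i>0$, start from the list $\{w\}$ and perform $H$ halving steps with radii $r_i,r_i/2,\dots,r_i/2^{H-1}$. Let $\mathcal W$ consist of $w$ and all points of the final lists, so that $|\mathcal W|\le C$.
\item Read $\lceil C_3\gamma^{-2}\rceil$ samples, where $C_3$ is a large constant depending only on $K$. Let $\widetilde w$ minimize $\sum_k|y_k-\sigma(\inner{w',a_k})|$ over $w'\in\mathcal W$.
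\end{enumerate}
At any time at most $C$ vectors and counters are held, and each costs $O(d)$ per sample. This gives the memory and work bounds.

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $D=\|x-w\|$. By Lemma~\ref{lem:delta}, each sample of step 1 is clean and gives $r_i\in[D,4D]$ with probability at least $1/(2K^4)$, independently. So some $r_i$ lies in this interval, except with probability $e^{-5}<0.01$. By Lemma~\ref{lem:halve}, except with a further probability $0.01$,
\begin{equation}\label{eq:best}
\min_{w'\in\mathcal W}\|x-w'\|\le4\cdot2^{-H}D .
\end{equation}
When $D=0$, this holds because $w\in\mathcal W$.

In step 3, the excess loss
\[
\sqrt d\,\bigl(|y_k-\sigma(\inner{w',a_k})|-|y_k-\sigma(\inner{x,a_k})|\bigr)
\]
lies between $(1-2\xi_k)\Delta_k(w')$ and $\Delta_k(w')$. Neither bound involves the response. Lemma~\ref{lem:delta} gives $\E\Delta_k(w')\ge\|x-w'\|/(4K^5)$, and we also have $\E\Delta_k(w')^2\le K^2\|x-w'\|^2$. For large $C_3$, Chebyshev's inequality shows that with probability $0.99$ the average excess loss of every $w'\in\mathcal W$ lies in
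\[
\bigl[\gamma\|x-w'\|/(8K^5),\ \ 2K\|x-w'\|\bigr].
\]
The point $\widetilde w$ minimizes this average. With \eqref{eq:best} and the choice of $H$, we get
\[
\|x-\widetilde w\|\le\frac{16K^6}\gamma\cdot4\cdot2^{-H}D\le\frac D{4\lambda^2},
\]
with total probability at least $0.97>31/32$.

On this event, $D/2\le\|\widetilde w-w\|\le2D$. If \eqref{eq:outer} accepts, then $D\le4\lambda r$, and so $\|x-\widetilde w\|\le r/\lambda$. If it rejects, then $D>\lambda r$. Thus the round is good, and Lemma~\ref{lem:outer} applies. Since $\gamma^{-2}\le H\kappa$, the length of a round satisfies
\[
n\le CH\kappa\le C'\bigl(\gamma^{-2}+\kappa\log(2/\gamma)\bigr).
\]
The first inequality gives $\lambda^{-T/(4n)}=2^{-HT/(16n)}\le e^{-cT/\kappa}$, and the second gives the stated range of $T$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $\PP(\xi_k=1)=p$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
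On corrupted samples let $y_k=\inner{2x_k-x,a_k}$. Condition on $\F_k$. Put $D_k=\|x-x_k\|$, $t=\inner{x-x_k,a_k}/D_k$ and $\rho=(1-2\xi_k)t$. The residual is $D_k\rho$. Since $t$ is symmetric, $\rho$ is independent of $\xi_k$. With $h=h_k(D_k\rho)/D_k$ and $\psi=2h\rho/(1+h^2)$,
\[
D_{k+1}^2/D_k^2=1-2ht+h^2=(1+h^2)\bigl(1-(1-2\xi_k)\psi\bigr).
\]
This ratio is at least $1-t^2$, so $D_k$ stays positive almost surely.

Suppose $|\rho|\le1/4$, and let $s=|h|/\sqrt{1+h^2}$. Then $(1+h^2)^{-1/2}\le e^{-s^2/2}$ and $|\psi|\le2s|\rho|\le s/2$. Using $(1-\nu)^{-1/2}\le1+\nu/2+\nu^2$ for $|\nu|\le1/2$, we get
\[
\E[D_k/D_{k+1}\mid\F_k,\rho]\le e^{-s^2/2}\bigl(1+\gamma s|\rho|+s^2/4\bigr)\le e^{\gamma s|\rho|-s^2/4}\le e^{\gamma^2\rho^2}\le1+2\gamma^2\rho^2 .
\]
For $|\rho|>1/4$ we use $D_k/D_{k+1}\le(1-t^2)^{-1/2}$. The density of $t$ is at most $\frac12\sqrt d\,(1-t^2)^{(d-3)/2}$, so this range contributes at most $\sqrt d\,(15/16)^{(d-4)/2}\le Ce^{-d/40}$ to the expectation. Since $\E\rho^2=1/d$, iterating gives
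\[
\E[D_0/D_T]\le\exp\bigl(T(2\gamma^2/d+Ce^{-d/40})\bigr).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
This is the standard two-point argument. Take the signals $x$ and $-x$, with sign-flip corruptions. The two laws of a sample are at Kullback--Leibler divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. The algorithm yields a test between them whose two error probabilities are at most $\delta$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{T}, these probabilities sum to at least $\frac12e^{-4\gamma^2T}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For streaming linear and ReLU regression under Massart noise, linear convergence is possible without knowing the horizon or the norm of the signal. For well-spread measurements, the factor $(1-2p)^{-2}$ in the cost per digit of accuracy can be replaced by a logarithm while keeping $O(d)$ memory.

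Several questions remain. The preprint \cite{O} shows that $\Omega(d\log(1/\varepsilon))$ Gaussian samples are needed with $O(d^2)$ bits of memory, even without corruptions. We do not know whether our extra factor $\log(d/\gamma)$ is necessary, or whether a deterministic method with $O(d)$ memory can match Theorem~\ref{thm:null}. It would also be useful to find a variant with practical constants, and to determine the right rate for discrete measurements.

\end{document}
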